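# Calibration Weights Without the Response: Minimax Limits for Multi-source Learning under Gaussian Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional debiased calibration gives root-$n$ inference for a target population with positive weights, but those weights are fitted to the responses. We ask what can be achieved by weights computed from the covariates alone. We study a target mean under Gaussian mean shifts and an $s$-sparse linear outcome model, with $n_0$ target and $n_1\asymp n_0$ source observations, dimension $p\gtrsim n=n_0+n_1$, and $s\log p\le n^{1-\varepsilon}$. Let $\kappa=p(1/n_0+1/n_1)$.

With identity covariance and $s$-sparse density ratios, the minimax mean squared error over outcome-free weights has order $s\log(1+\kappa/s)/n$. The root-$n$ rate is therefore lost once $p/n\to\infty$, although both working models are correct. Nonnegativity has an exponential cost. As $s\to\infty$, the minimax error of nonnegative weights has order $\sqrt\kappa e^{\kappa/2}/n$ for $\kappa\le(2-\varepsilon)\log s$, where we find the exact constant. It has order $s\log(e+\kappa/\log s)/n$ for $\kappa\ge(2+\varepsilon)\log s$.

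If the common covariance is only known to be near the identity, the density ratios need not be sparse. Then, as $s\to\infty$, mean squared error $O(1/n)$ is attainable for $p\le(1-\varepsilon)n$ and unattainable for $p\ge(1+\varepsilon)n$. In this setting pooling the sources can improve the rate of convergence.

## 1 Introduction

Calibration weighting transfers information from labeled source samples to a target population in which the response is missing. The weights are traditionally computed from the covariates alone (Hainmueller, 2012; Zubizarreta, 2015). One set of weights then serves every response, and it can be fixed before any response is examined (Rubin, 2008). We call such weights *outcome-free*.

Zhan, Kim and Qiu (2025), henceforth ZKQ, retain the weighting form under high-dimensional covariates and several sources. Their initial estimator has an error bound of order $(s\log p/n)^{1/2}$, and their high-dimensional debiased calibration (HDC) estimator is root-$n$ consistent. The weights are positive, which preserves convexity in M-estimation, and pooling the sources reduces the variance. However, the weights depend on the responses through a pre-trained model and a projection constraint. It is natural to ask whether better constraints could remove this dependence, and what positivity and pooling would then contribute.

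Existing upper bounds leave this question open. Bias-corrected inverse probability weighting is root-$n$ consistent up to $p\approx n^{2/3}$ (Su et al., 2023; Lin et al., 2024). Second-order and moment estimators reach $p\asymp n$ when the covariance is known (Robins et al., 2008; Chen, Liu and Mukherjee, 2024), with no sign constraint. For $p\gg n$, the root-$n$ procedures of Athey, Imbens and Wager (2018) and Wang and Shah (2020) use the responses, as HDC does.

The closest lower bounds are those of Cai and Guo (2017) and Armstrong, Kolesár and Kwon (2020) for sparse and $\ell_1$-bounded regressions. They are relevant because a linear estimator has the same maximal risk over a set of regressions as over its convex hull. This route is closed when the density ratio is very sparse, since root-$n$ estimation is then possible without any outcome model (Wang and Shah, 2020). It also cannot distinguish nonnegative from signed weights.

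We use the geometry of the set of weights instead, and work in a Gaussian mean-shift model of the kind used in the simulations of ZKQ. Under Condition 1 below, we make three contributions.

First, we find the minimax rate of outcome-free weighting when the covariance is the identity and both working models are sparse and correct. For $p\ge n^{1+\varepsilon}$, no nonnegative outcome-free weights improve on $(s\log p/n)^{1/2}$. HDC therefore cannot be made outcome-free.

Second, in the same model we find the exact asymptotic minimax risk when $p/n$ is small relative to a diverging sparsity level. It grows linearly in $p/n$ for signed weights and exponentially for nonnegative weights.

Third, we consider an unknown covariance, a sparse outcome model with $s\to\infty$, and density ratios that need not be sparse. The critical dimension is then the total sample size. Weights computed separately for each source break down earlier than pooled weights.

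Section 2 gives the setting and Section 3 constructs the weights. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Setting and Examples

There are $g$ independent source samples of sizes $n_{11},\dots,n_{1g}$, with total $n_1$, and an independent unlabeled target sample of size $n_0$. Put $n=n_0+n_1$. The covariates are $N(\mu_u,\Sigma)$ in source $u$ and $N(\mu_0,\Sigma)$ in the target. In every population,
$$Y=\alpha+\xi^\top X+\epsilon,\qquad \epsilon\sim N(0,\sigma^2)\ \text{independent of }X\in\mathbb R^p .$$
The parameter of interest is the target mean $\beta=\alpha+\xi^\top\mu_0$, which corresponds to the estimating function $Y-\beta$. With $\gamma_u=\mu_0-\mu_u$, the density ratio of the target to source $u$ is proportional to $\exp(x^\top\Sigma^{-1}\gamma_u)$.

Write $|\cdot|$ for the Euclidean norm, $|\cdot|_0$ for the support size and $\|\cdot\|$ for the operator norm. Fix $\sigma,B,\Gamma>0$ and $\eta\in[0,1/2)$. Let $\mathcal P_s(\eta)$ contain the laws with
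$$|\xi|_0\le s,\quad|\xi|\le B,\quad|\gamma_u|_0\le s,\quad|\gamma_u|\le\Gamma,\quad\|\Sigma-I\|\le\eta,$$
and with $\alpha$ and $\mu_0$ unrestricted. In $\mathcal P_s=\mathcal P_s(0)$, the outcome regression and all density ratios follow $s$-sparse models. For $\eta>0$, the coefficient $\Sigma^{-1}\gamma_u$ may be dense.

**Condition 1.** The number $g$ is fixed and $n_{1u}/n_0\to c_u\in(0,\infty)$. For a fixed $\varepsilon\in(0,1)$, we have $p\ge\varepsilon n$, $s\ge1$ and $s\log p\le n^{1-\varepsilon}$.

Outcome-free weights are a possibly randomized function $w\in\mathbb R^{n_1}$ of all source and target covariates, with $\sum_iw_i=1$. The estimator $\hat\beta_w=\sum_iw_iY_i$ has mean squared error (MSE)
$$E(\hat\beta_w-\beta)^2=E(\xi^\top\delta_w)^2+\sigma^2E|w|^2,\qquad\delta_w=\sum_iw_iX_i-\mu_0.\tag{2.1}$$
The subscript $\pm$ refers to signed weights, $+$ to nonnegative weights, and $\bullet$ to either class. Define
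$$\mathcal R_\bullet(\eta)=\inf_w\sup_{\mathcal P_s(\eta)}n_1E(\hat\beta_w-\beta)^2,\qquad\mathcal R_\bullet=\mathcal R_\bullet(0),$$
$$\nu^2=n_0^{-1}+n_1^{-1},\qquad\kappa=p\nu^2 .$$
We always have $\mathcal R_\bullet(\eta)\ge\sigma^2$. The risk averages over the covariates, so $\xi$ cannot be chosen to match the realized imbalance.

**Examples.** Normalized inverse probability weights, entropy balancing, soft balancing and matching belong to the nonnegative class. So do the ZKQ weights once every constraint involving an outcome fit is deleted.

The signed risk is the minimax risk over all estimators that are affine in the responses, such as augmented weighting with a fixed ridge penalty. Indeed, finite maximal risk forces $\sum_iw_i=1$. An offset cannot help, because the model is symmetric under $Y\mapsto-Y$.

## 3 Outcome-free Calibration Weighting

### 3.1 The cost of moving a mean

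For $Z\sim N(0,1)$, let
$$V_\bullet(x)=\min\{Ef(Z)^2:\ Ef(Z)=1,\ EZf(Z)=\sqrt x\},$$
where $f\ge0$ is required if $\bullet=+$. This is the variance inflation needed to move a weighted mean by $\sqrt x$ standard deviations. Lemma 1 shows that
$$V_\pm(x)=1+x,\qquad V_+(x)\sim2e^{-2}\sqrt{2\pi x}\,e^{x/2}\quad(x\to\infty).\tag{3.1}$$
The exact risk will be expressed through
$$\Phi_\bullet=\min_{y\ge0}\Big[\sigma^2V_\bullet(x+y^2)+B^2\Big\{\sqrt{V_\bullet(x+y^2)-1}-y\sqrt{n_1/p}\Big\}_+^2\Big],\qquad x=\kappa+\Gamma^2.\tag{3.2}$$
Note that $\sigma^2V_\bullet(x)\le\Phi_\bullet\le(\sigma^2+B^2)V_\bullet(x)$.

### 3.2 Calibration along the observed shift

Let $\bar X_0$ be the target sample mean, $\bar X$ the pooled source mean, and $D=\bar X_0-\bar X$. Let $H$ be the $n_1\times p$ matrix of source covariates, centered within each source. Let $\mathcal A_\bullet$ contain the weights of the given class that assign total mass $n_{1u}/n_1$ to source $u$. For these weights,
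$$\delta_w=(\bar X_0-\mu_0)+(H^\top w-D).$$

Full balance, $H^\top w=D$, is infeasible for $p\ge n_1$. Each of the following programs imposes exact balance in one direction only. Uniform weights are used whenever a program is infeasible.

The first program soft-thresholds the coordinates of $D$ at level $\nu b$, giving $\hat D$, and solves
$$\min_{w\in\mathcal A_\bullet}|w|^2\quad\text{subject to}\quad\hat D^\top(H^\top w-\hat D)=0,\quad n_1|w|^2\le v.\tag{3.3}$$
The second uses no sparsity and penalizes the remaining imbalance:
$$\min_{w\in\mathcal A_\bullet}\ \sigma^2|w|^2+\frac{B^2}{p}|H^\top w-D|^2\quad\text{subject to}\quad D^\top(H^\top w-D)=0.\tag{3.4}$$
In (3.4) we also revert to uniform weights if the minimum exceeds $2\Phi_\bullet/n_1$.

The third program is for unknown covariance. With $S$ the pooled within-sample scatter matrix of all $g+1$ samples, it solves
$$\min_{w\in\mathcal A_+}|w|^2\quad\text{subject to}\quad D^\top S^{-1}(H^\top w-D)=0,\quad n_1|w|^2\le v.\tag{3.5}$$

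The idea of balancing an estimated discriminant, and controlling the other directions by symmetry, comes from the analysis of matching by Rubin and Thomas (1992). The signed solution of (3.3) with $b=0$ is close to a second-order estimator in the sense of Robins et al. (2008).

## 4 Asymptotic Results

Constants $c,C,C_0$ may depend on $\varepsilon,\sigma,B,\Gamma,\eta,g$ and the $c_u$. All statements are for sufficiently large $n$. Put
$$r_\pm=s\log(1+\kappa/s),\qquad r_+=s\log\{e+\kappa/\log(es)\}.$$

**Theorem 1.** *Under Condition 1, all outcome-free weights satisfy*
$$\sup_{\mathcal P_s}P\{(\hat\beta_w-\beta)^2\ge c\,r_\pm/n\}\ge1/5 .$$
*If the weights are nonnegative and $\kappa\ge C_0\log(es)$, then $r_\pm$ may be replaced by $r_+$.*

*Both bounds also hold with bounded density ratios. For this, take $N(0,I)$ sources and a target density ratio proportional to $\exp\{\chi(\gamma^\top x)\}$, where $|\gamma|_0\le s$, $|\gamma|\le\Gamma$, and $\chi$ is a fixed smooth bounded function equal to the identity on $[-1,1]$.*

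The bounds hold in probability. They therefore rule out uniform root-$n$ asymptotic normality whenever $p/n\to\infty$, even for $s=1$. If $p\ge n^{1+\varepsilon}$, then $r_+\asymp s\log p$, which gives the rate of the initial estimator of ZKQ.

The responses remove this obstacle. Soft balancing makes each coordinate of $H^\top w-D$ of order $(\log p/n)^{1/2}$. Subtracting $\hat\xi^\top(H^\top w-D)$ for a lasso fit $\hat\xi$ then leaves a bias of order $s\log p/n$ (Athey et al., 2018). The projection constraint of HDC builds this subtraction into the weights.

**Theorem 2.** *Under Condition 1:*

1. *$\mathcal R_\pm\asymp r_\pm$;*
2. *$\mathcal R_+\asymp r_+$ if $\kappa\ge(2+\varepsilon)\log s$;*
3. *$\mathcal R_+=O(1)$ if $\kappa=O(1)$.*

*The upper bounds are attained by (3.3), and they do not require the $\gamma_u$ to be sparse.*

With identity covariance, outcome-free weights thus attain MSE $O(1/n)$ exactly when $p=O(n)$. The next theorem gives the constant and shows how the risk grows beyond that range.

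**Theorem 3.** *Assume Condition 1 and $s\to\infty$. Suppose that $\kappa=o(s)$ for signed weights, or that $\kappa\le(2-\varepsilon)\log s$ for nonnegative weights. Then*
$$\mathcal R_\bullet=\{1+o(1)\}\big(B^2n_1/n_0+\Phi_\bullet\big).$$
*The weights (3.4) attain this value even if the sparsity restrictions on $\xi$ and the $\gamma_u$ are removed.*

In this range, sparsity is of no first-order use to outcome-free weights. If also $\kappa\to\infty$, the term $y\sqrt{n_1/p}$ in (3.2) is negligible, because $y^2\le V_\bullet(x+y^2)-1$. Hence
$$\mathcal R_\pm\sim(\sigma^2+B^2)\kappa,\qquad\mathcal R_+\sim2e^{-2}(\sigma^2+B^2)\sqrt{2\pi\kappa}\;e^{(\kappa+\Gamma^2)/2}.$$

For example, let $s\to\infty$ and $\kappa/\log s\to\vartheta\in(0,\infty)$ with $\vartheta\ne2$. Theorems 2 and 3 give
$$\mathcal R_\pm\asymp\log s,\qquad\mathcal R_+=s^{\min(\vartheta/2,\,1)+o(1)}.$$
The sign constraint that guarantees convexity then costs a power of $s$. For scale, the simulation designs of ZKQ have $\kappa$ between $2.5$ and about $15.6$. At $x=7.18$ we have $V_\pm(x)=8.18$ and $V_+(x)\approx80$.

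We next allow an unknown covariance. Call the weights *separately computed* if those of source $u$ depend only on the covariates of source $u$ and of the target. This includes every fixed linear combination of single-source outcome-free estimators.

**Theorem 4.** *Assume Condition 1 and fix $\eta\in(0,1/2)$.*

1. *If $p\le(1-\varepsilon)n$, then $\mathcal R_+(\eta)=O(1)$. This is attained by (3.5) without any sparsity.*
2. *If $p\ge(1+\varepsilon)n$ and $s\to\infty$, then $\mathcal R_\pm(\eta)\ge s^{c/\log\log s}\to\infty$.*
3. *If $p\ge(1+\varepsilon)(n_0+\max_un_{1u})$ and $s\to\infty$, the same lower bound holds for separately computed signed weights.*

Any fixed amount of uncertainty about $\Sigma$ thus moves the boundary from $p=O(n)$ to the total sample size. ZKQ show that pooling improves a variance constant. Here pooling changes the rate whenever
$$(1+\varepsilon)\big(n_0+\max_un_{1u}\big)\le p\le(1-\varepsilon)\Big(n_0+\sum_un_{1u}\Big).$$
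In this range pooled nonnegative weights have MSE $O(1/n)$, and no separately computed weights of any sign do.

## 5 Discussion

The dependence of HDC on the responses is necessary. When $p\gg n$, no choice of entropy, balancing functions or working density ratio models can replace it. Our lower bounds apply to every larger model, and to every method for general estimating equations that reduces to outcome-free weighting for the mean.

The upper bounds use Gaussian covariates and a linear outcome model. Only Theorem 1 is proved in probability and for bounded density ratios; the other results concern MSE. We have not resolved the boundary cases $\kappa\sim2\log s$ and, for unknown covariance, $p\sim n$. Theorem 4 locates the root-$n$ boundary, but we do not claim that its lower bound is the exact rate beyond it.

## Supplementary Material

Write $N=n_1$ and $\tilde w=w-\mathbf 1/N$, so that $N|\tilde w|^2=N|w|^2-1$. Let $\mathbf e_j$ be the coordinate vectors.

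If $\Sigma=I$ and $w\in\mathcal A_\bullet$, we may write $H^\top w=G^\top\tilde w$, where $G$ is a standard Gaussian matrix independent of all sample means. Under uniform weights the estimation error has a bounded fourth moment. Reverting to them on an event of probability $O(n^{-3})$ therefore adds $o(1/n)$ to the MSE.

### S1 Preliminary results

Besides Gaussian concentration for Lipschitz functions, we use three published results. In each, $G$ is a standard Gaussian matrix.

**(T1)** (Davidson and Szarek, 2001.) If $G$ is $a\times b$ with $a\ge b$, its singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

**(T2)** (Chevet's inequality; Vershynin, 2018, Theorem 8.7.1.) For a bounded set $T$, put $\operatorname{rad}T=\sup_{y\in T}|y|$ and $\operatorname{wid}T=E\sup_{y\in T}z^\top y$, with $z$ standard Gaussian. Then
$$E\sup_{w\in W,\,y\in T}w^\top Gy\le C(\operatorname{rad}W\operatorname{wid}T+\operatorname{rad}T\operatorname{wid}W).$$

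**(T3)** Let $G$ be $N\times d$, let $\zeta\in\mathbb R^d$ and $z'\in\mathbb R^N$ be independent standard Gaussian vectors, and let $\mathcal C$ be a compact set of weights. Put
$$A=\min_{w\in\mathcal C}N\Big\{\sigma^2|w|^2+\frac{B^2}p|G^\top\tilde w|^2\Big\},\qquad A'=\min_{w\in\mathcal C}N\Big\{\sigma^2|w|^2+\frac{B^2}p\big(|\zeta||\tilde w|-z'^\top\tilde w\big)_+^2\Big\},$$
with $\min\emptyset=\infty$. Then $P(A<r)\le2P(A'\le r)$. If $\mathcal C$ is convex, also $P(A>r)\le2P(A'\ge r)$.

This is the Gaussian min–max theorem (Thrampoulidis, Oymak and Hassibi, 2015). It is applied to $|h|^2=\max_y(2y^\top h-|y|^2)$, with $y$ in a ball whose radius tends to infinity.

For $v\ge1$, define
$$\omega(v)=\omega_\bullet(v)=\max\{EZf(Z):Ef=1,\ Ef^2\le v\},$$
with $f\ge0$ if $\bullet=+$. Let $W(v)$ be the set of weights of the given class with $N|w|^2\le v$.

**Lemma 1.** *Let $z,z'$ be independent $N(0,I_N)$ vectors and put $\iota=N^{-\varepsilon/10}$.*

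*(i) The function $\omega$ is concave and strictly increasing, and $\omega^2$ is the inverse of $V_\bullet$. Moreover (3.1) holds, $\omega_+(v)^2\le2\log v$, and $\log V_+$ is uniformly continuous.*

*(ii) $\operatorname{wid}W(v)\le\omega(v)$.*

*(iii) With probability $1-O(N^{-3})$, every $w\in W(N^{1-\varepsilon/2})$ satisfies*
$$\{(z^\top\tilde w)^2+(z'^\top\tilde w)^2\}^{1/2}\le\omega(N|w|^2)+\iota .$$

*(iv) If $v\le N^{1-\varepsilon/2}$ is bounded away from one, then $\max_{W(v)}z^\top\tilde w\ge\omega(v)-\iota$ with probability $1-O(N^{-3})$.*

*Proof.* (i) Cauchy–Schwarz gives $\omega_\pm(v)=\sqrt{v-1}$. For $\bullet=+$, put $\psi_j=E(Z-\lambda)_+^j$. Every feasible $f$ satisfies
$$EZf\le\lambda+E(Z-\lambda)_+f\le\lambda+(v\psi_2)^{1/2}.$$
Equality holds for $f_\lambda=(Z-\lambda)_+/\psi_1$ and $v=\psi_2/\psi_1^2$. This $v$ takes every value in $(1,\infty)$ as $\lambda$ ranges over $\mathbb R$.

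As $\lambda\to\infty$, we have $\psi_j\sim j!\,\varphi(\lambda)/\lambda^{j+1}$, where $\varphi$ is the normal density. Hence $v\sim2\lambda/\varphi(\lambda)$ and $\omega_+(v)^2=\lambda^2+4+o(1)$. Since $f_\lambda\to1$ in $L_4$ as $\lambda\to-\infty$, the same expansion gives $Ef_\lambda^4\le Cv^3$ for all $\lambda$.

Mixing feasible functions shows that $\omega$ is concave. Being nondecreasing and unbounded, it is strictly increasing. The inverse relation, (3.1) and the uniform continuity follow. Finally, the entropy inequality and Jensen's inequality give $(EZf)^2\le2Ef\log f\le2\log Ef^2$.

(ii) Let $w$ maximize $z^\top w$ over $W(v)$, and let $J$ be an independent uniform index. Then $f(z_J)=E(Nw_J\mid z_J)$ is feasible, and $EZf(Z)=Ez^\top w$.

(iii) For $v\le N^{1-\varepsilon/2}$, the map $z\mapsto\max_{W(v)}z^\top\tilde w$ is $N^{-\varepsilon/4}$-Lipschitz. It lies within $N^{-\varepsilon/8}$ of its mean except with probability $2\exp(-N^{\varepsilon/4}/2)$. Apply this and (ii) to $z\cos\vartheta+z'\sin\vartheta$, with $\vartheta$ and $v$ in grids of mesh $1/N$. The discretization error is negligible, because concavity gives $\omega(v+1/N)-\omega(v)\le N^{-1/2}$.

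(iv) By the same concentration, it suffices to obtain $\omega(v)-\iota/2$ with probability tending to one. For signed weights the maximum is $\{(v-1)/N\}^{1/2}|z-\bar z\mathbf 1|$, which suffices.

For nonnegative weights, take the optimal $f=f_\lambda$. Splitting at $|Z|=\log N$ and using $Ef^4\le Cv^3$ gives $EZ^2f^2\le2v\log^2N$. By Chebyshev's inequality, the sample means of $f$, $f^2/v$, $Zf$ and $Z$ are within $N^{-\varepsilon/8}$ of their expectations with probability tending to one.

Take $w_i\propto f(z_i)$, and shrink $\tilde w$ by a factor $1-O(N^{-\varepsilon/8})$ so that $w\in W(v)$. Then $z^\top\tilde w\ge\omega(v)-O(N^{-\varepsilon/8}\log N)$. ∎

Applying (iv) within each source gives the same conclusion over $W(v)\cap\mathcal A_\bullet$ when $v=O(s)$, with $C\iota$ in place of $\iota$. Shrinking $\tilde w$ produces any smaller nonnegative value of $z^\top\tilde w$.

Two proofs use the following **block prior**. Take $k$ disjoint blocks of $\ell$ coordinates. Independently in each block, choose one coordinate uniformly and give it the value $\pm k^{-1/2}$ with a uniform sign. This defines a $k$-sparse unit vector $\theta$.

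### S2 Proof of Theorem 1

Take $k\le s$, $\ell=\lfloor p/k\rfloor$ and $1\le\tau^2\le C\log p$. Draw $\theta$ from the block prior and set
$$\mu_u=0\ \ (u\ge1),\qquad\mu_0=t\theta,\qquad t=\tau\sqrt{k/n_0},\qquad\xi=B\theta .$$
Since $t^2\le Cn^{-\varepsilon}$, these laws belong to $\mathcal P_s$. Let $G$ be the source covariate matrix, and let $\mathcal D$ consist of the target sample and any randomization. Then $G$ is independent of $(\theta,\mathcal D)$, and
$$\hat\beta_w-\beta=B(w^\top G\theta-t)+\sum_iw_i\epsilon_i .$$

*Step 1: posterior overlap.* Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal D$. Then $E|\theta^\top\theta'|$ is at most the probability that both select the same coordinate in a given block.

Within a block, the posterior probabilities are proportional to
$$L_j=e^{-\tau^2/2}\cosh(\tau\sqrt{n_0}\,\bar X_{0j}).$$
Suppose that $\theta$ selects coordinate 1. Then $EL_1=\cosh(\tau^2)$. The other $L_j$ are independent, with mean one and second moment $\cosh(\tau^2)$. Chebyshev's inequality gives
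$$E|\theta^\top\theta'|\le E\frac{L_1}{\sum_jL_j}\le\frac{2EL_1}{\ell-1}+P\Big(\sum_{j>1}L_j<\frac{\ell-1}2\Big)\le\frac{Cke^{\tau^2}}p .$$

*Step 2: how far the weights can move the mean.* Define
$$T=\{E(\theta f(\theta)\mid\mathcal D):0\le f\le1\}.$$
This set depends only on $\mathcal D$. Since $\theta$ is a unit vector, $\operatorname{wid}T\le1$. Also $(\operatorname{rad}T)^2\le E(|\theta^\top\theta'|\mid\mathcal D)$.

For $v\ge1$, let $w^\circ=w$ if $N|w|^2\le v$, and let $w^\circ$ be uniform otherwise. The weights are a function of $(G,\mathcal D)$, so
$$E\{(w^{\circ\top}G\theta)_+\mid G,\mathcal D\}=\max_{y\in T}w^{\circ\top}Gy .$$
Apply (T2) given $\mathcal D$, followed by Lemma 1(ii), Step 1 and Markov's inequality. This gives
$$P(w^\top G\theta>t/2,\ N|w|^2\le v)\le C\Big\{\Big(\frac v{k\tau^2}\Big)^{1/2}+\frac{\omega(v)e^{\tau^2/2}}{\tau\sqrt\kappa}\Big\}.\tag{S.1}$$

*Step 3: choice of parameters.* Put $v=c_1k\tau^2$ for a small constant $c_1$. If $v<1$, the event in (S.1) is empty. Otherwise we use the following bounds.

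For signed weights, take $k=\min(s,\lceil\kappa\rceil)$ and $e^{\tau^2}=e+\kappa/k$. Use $\omega(v)^2\le v$.

For nonnegative weights, take $k=s$, $e^{\tau^2}=c_1\kappa/\log(es)$ and $C_0=e/c_1$. Use $\omega(v)^2\le2\log(s\tau^2)\le2\tau^2\log(es)$.

In both cases $k\tau^2\asymp r_\bullet$, and the probability in (S.1) is at most $C\sqrt{c_1}\le1/2$. Thus, with probability at least $1/2$, either $N|w|^2>v$ or $w^\top G\theta\le t/2$.

The noise term is conditionally $N(0,\sigma^2|w|^2)$. With conditional probability at least $1/2$, the absolute error is therefore at least $\frac\sigma2\sqrt{v/N}$ in the first case, and at least $Bt/2$ in the second. This proves both bounds with probability $1/4$.

For the last assertion, take $\gamma=t\theta$. The event $|\gamma^\top X|>1$ has probability $O(e^{-cn^\varepsilon})$ under the source law and under both target laws. Inserting $\chi$ therefore changes the law of the data by $o(1)$ in total variation, and changes $\beta$ by $o(1/n)$. ∎

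### S3 A necessary balance condition

Fix outcome-free weights with $\rho=\sup_{\mathcal P_s}NE(\hat\beta_w-\beta)^2=o(s)$. Since $\rho\ge\sigma^2$, this forces $s\to\infty$.

Give all sources the same mean $\mu_1$ and treat them as one sample. Then $\mathcal A_\bullet$ contains all weights of the class. Put $h=H^\top w=G^\top\tilde w$.

Draw $\theta$ from the block prior on coordinates $2,\dots,p$, with $k=s-1$ and $\ell=\lfloor(p-1)/k\rfloor$. Set
$$\tau^2=(\rho/s)^{1/3},\qquad t=\nu\tau\sqrt k,\qquad\gamma=\mu_0-\mu_1=(\Gamma^2-t^2)^{1/2}\mathbf e_1+t\theta .$$
With $a=n_1/n$, give $\bar\mu=a\mu_1+(1-a)\mu_0$ an independent $N(0,pI)$ prior.

The grand mean $M=a\bar X+(1-a)\bar X_0$ and the centered observations are independent of $(\theta,D)$. The posterior mean of $\theta$ given all covariates is therefore $\bar\theta=E(\theta\mid D)$. Let $u_*=\bar\theta/|\bar\theta|$, which is orthogonal to $\mathbf e_1$.

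**Lemma 2.** *Put $\Delta=(\rho/s)^{1/3}+n^{-\varepsilon/2}$. Under this prior,*
$$h_1=\Gamma+O_p(\Delta),\qquad u_*^\top h\ge\sqrt\kappa\,\{1-O_p(\Delta)\}.$$
*Consequently, with $x=\kappa+\Gamma^2$, the standard Gaussian vector $z=G(\Gamma\mathbf e_1+\sqrt\kappa\,u_*)/\sqrt x$ satisfies*
$$z^\top\tilde w\ge\sqrt x\,\{1-O_p(\Delta)\}.\tag{S.2}$$

*Proof.* We have $\delta_w=h-\gamma+(\bar X-\mu_1)$, and the law of the covariates does not depend on $\xi$. Using (2.1) with $\xi=B\mathbf e_1$, and then with $\xi=B\theta$, gives
$$E(h_1-\mathbf e_1^\top\gamma)^2+E(\theta^\top h-t)^2\le C\rho/n .$$
The first claim follows. Conditioning on the covariates also gives
$$\bar\theta^\top h=t+O_p\{(\rho/n)^{1/2}\}=t\{1+O_p(\Delta)\}.$$

Put $Z=D/\nu$. For a coordinate $j$ in a block,
$$\bar\theta_j=\frac{k^{-1/2}\sinh(\tau Z_j)}{\sum_i\cosh(\tau Z_i)},$$
where the sum is over that block and is at least $\ell$. Given $\theta$, the variables $\sinh^2(\tau Z_j)$ are independent, with mean $\tau^2\{1+O(\tau^2)\}$ and variance $O(\tau^4)$. Hence
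$$|\bar\theta|^2\le(\tau^2/\ell)\{1+O_p(\Delta)\}.$$
Finally, $t^2\ell/\tau^2=\nu^2k\ell=\kappa\{1-O(s/p)\}$, which proves the second claim. ∎

### S4 Proof of Theorem 2

*Upper bounds.* We have $D=\bar\gamma+\nu Z$, where $|\bar\gamma|\le\Gamma$ and $Z$ is standard Gaussian. Soft thresholding is 1-Lipschitz, and $E(|Z_1|-b)_+^2\le e^{-b^2/2}$. Thus, except with probability $e^{-cn}$,
$$|\hat D|\le\Gamma+1+\sqrt\kappa\,e^{-b^2/4}.$$
Take $v=V_\bullet\{(\Gamma+2+\sqrt\kappa\,e^{-b^2/4})^2\}$.

If $\hat D\ne0$, the constraint in (3.3) is $z^\top\tilde w=|\hat D|$ with $z=G\hat D/|\hat D|$. If $\hat D=0$, it is vacuous. When $v=O(s)$, Lemma 1(iv) shows that the program is feasible with probability $1-O(n^{-3})$.

The solution depends only on $(D,z)$. Given these, $H^\top w-\hat D$ is centered Gaussian with covariance at most $(v/N)I$. Moreover, $|\xi^\top(\hat D-D)|\le B\sqrt s\,\nu b$. By (2.1),
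$$NE(\hat\beta_w-\beta)^2\le C(sb^2+v).$$

For part 1, take $b^2=2\log\max(1,\kappa/s)$, so that $v\le C\min(\kappa,s)$. For part 2, take $b^2=2\log\max\{1,\kappa/\log(es)\}$, so that $v\le Cs$ by (3.1). For part 3, take $b=0$.

*Lower bounds.* Theorem 1 covers everything except part 2 with $\kappa<C_0\log(es)$. There $r_+\asymp s$.

Suppose that nonnegative weights had $\rho=o(s)$ along a subsequence. By (2.1), $N|w|^2\le s$ with probability tending to one. Lemma 1(i) and (iii) then give $z^\top\tilde w\le\sqrt{2\log s}+o(1)$ for the vector $z$ of Lemma 2. This contradicts (S.2), since $x\ge(2+\varepsilon)\log s$. ∎

### S5 Proof of Theorem 3

Put $x=\kappa+\Gamma^2$. By (3.1), the assumptions give $V_\pm(x)=o(s)$ in the signed case, and $V_+(x)\le s^{1-\varepsilon/3}$ in the nonnegative case. With $v=N|w|^2$, the objective of $A'$ in (T3) is
$$\sigma^2v+B^2\Big\{\sqrt{v-1}\,\frac{|\zeta|}{\sqrt p}-z'^\top\tilde w\sqrt{N/p}\Big\}_+^2 .\tag{S.3}$$
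Below, $d$ is $p-1$ or $p-3$, so $|\zeta|/\sqrt p=1+o(1)$ with probability $1-O(n^{-3})$.

*Lower bound.* We may assume $\rho\le B^2n_1/n_0+\Phi_\bullet$, so Lemma 2 applies. In the nonnegative case, $x\Delta\to0$. There is therefore a deterministic $x'$ such that $z^\top\tilde w\ge\sqrt{x'}$ with probability tending to one. Here $x'/x\to1$ in the signed case, and $x-x'\to0$ in the nonnegative case.

Averaging (2.1) over $\xi=B\mathbf e_j$ and over the prior gives
$$\rho\ge NE\{\sigma^2|w|^2+B^2|\delta_w|^2/p\}.$$
Write $\delta_w=\delta'+(M-\bar\mu)$, where $\delta'=h-(1-a)D-a\gamma$. Given the covariates and $\theta$, the vector $M-\bar\mu$ has covariance $\{1-o(1)\}I/n$ and mean $\delta''=M/(1+np)$. Since $E|\delta''|^2\le n^{-2}$, this mean is negligible. We obtain
$$\rho\ge NE\{\sigma^2|w|^2+B^2|\delta'+\delta''|^2/p\}+\{1-o(1)\}B^2N/n.\tag{S.4}$$

Let $\Pi$ project onto a $(p-3)$-dimensional subspace, determined by $D$, that is orthogonal to $\mathbf e_1$, $u_*$ and $D$. Then $|\Pi\delta'-\Pi h|\le t=o(1)$.

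The last $p-1$ coordinates of $D$ have norm $\sqrt\kappa\{1+o_p(1)\}$. Lemma 2 therefore gives $u_*^\top\delta'\ge a\sqrt\kappa\{1-o_p(1)\}$. Since $\kappa$ is bounded below,
$$|\delta'+\delta''|^2\ge\{1-o_p(1)\}\big(a^2\kappa+|\Pi G^\top\tilde w|^2\big).$$
Now $a^2\nu^2+1/n=1/n_0$. By (S.4), it remains to show that
$$N\{\sigma^2|w|^2+B^2|\Pi G^\top\tilde w|^2/p\}\ge\{1-o_p(1)\}\Phi_\bullet.\tag{S.5}$$

This is immediate if $N|w|^2>N^{1-\varepsilon/2}$. Otherwise, with probability tending to one, $w$ lies in
$$\mathcal C=\{w\in W(N^{1-\varepsilon/2}):z^\top\tilde w\ge\sqrt{x'}\}.$$
Given $(D,z)$, the matrix $G\Pi$ is standard Gaussian on the range of $\Pi$, so (T3) applies to $\mathcal C$.

For $w\in\mathcal C$, put $y=|z'^\top\tilde w|$. Lemma 1(iii) gives $\omega(v)\ge(x'+y^2)^{1/2}-\iota$. It follows that $v\ge\{1-o(1)\}V_\bullet(x+y^2)$, uniformly over $\mathcal C$. In the nonnegative case this step uses $\omega(v)^2\le2\log N$ and the uniform continuity of $\log V_+$.

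Thus (S.3) is at least the expression minimized in (3.2), less $o\{V_\bullet(x+y^2)\}$. That expression is at least $\sigma^2V_\bullet(x+y^2)$. Hence $A'\ge\{1-o_p(1)\}\Phi_\bullet$, and (T3) gives (S.5).

*Upper bound.* Return to the original $g$ sources. Put $z=GD/|D|$, and let $\Pi$ now project onto $D^\perp$. The constraint in (3.4) is $z^\top\tilde w=|D|$, and under it $H^\top w-D=\Pi G^\top\tilde w$.

The minimizer is unique. Both it and the minimum are unchanged when an orthogonal map of $D^\perp$ is applied to the rows of $G$. Condition on the sample means and on not reverting to uniform weights. Then $H^\top w-D$ is orthogonally invariant in $D^\perp$. It therefore has mean zero, and
$$E\{\xi^\top(H^\top w-D)\}^2\le\frac{B^2}{p-1}E|H^\top w-D|^2 .$$
By (2.1), it suffices to show that $N$ times the minimum in (3.4) is at most $\{1+o(1)\}\Phi_\bullet$ with probability $1-O(n^{-3})$. By the convex part of (T3), it is enough to prove this for $A'$, with
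$$\mathcal C=\{w\in\mathcal A_\bullet:z^\top\tilde w=|D|,\ |w|\le1\}.$$

Let $y$ attain (3.2), so that $V_\bullet(x+y^2)=O(s)$. Define the independent standard Gaussian vectors
$$z_1=\frac{\sqrt x\,z+yz'}{\sqrt{x+y^2}},\qquad z_2=\frac{yz-\sqrt x\,z'}{\sqrt{x+y^2}} .$$
Choose $v$ with $\omega(v)=(1+\sqrt\iota)\sqrt{x+y^2}$. Then $v\sim V_\bullet(x+y^2)$.

Apply Lemma 1(iv) to $z_1$ within each source. The resulting $w\in W(v)\cap\mathcal A_\bullet$ is independent of $z_2$. With probability $1-O(n^{-3})$, we have $|z_2^\top\tilde w|\le\iota$ and $|D|\le\sqrt x+\iota$. Consequently,
$$z^\top\tilde w\ge(1+\sqrt\iota)\sqrt x-C\iota\ge|D|,\qquad z'^\top\tilde w\ge y-C\iota .$$
At this $w$, the objective (S.3) is at most $\{1+o(1)\}\Phi_\bullet$. Shrinking $\tilde w$ until $z^\top\tilde w=|D|$ puts $w$ in $\mathcal C$ and increases neither term. ∎

### S6 Proof of Theorem 4

*Part 1.* Let $H_0$ contain all $n$ observations, centered within their samples, so that $S=H_0^\top H_0$. Its columns lie in a fixed subspace $\mathcal L$ of dimension $n'=n-g-1$.

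By Gaussian rotation invariance, $U=H_0S^{-1/2}$ is a uniform orthonormal $p$-frame in $\mathcal L$. It is independent of $S$ and of the sample means. Put $d=S^{-1/2}D$, and pad $\tilde w$ with zeros on the target sample. Then
$$H^\top w-D=S^{1/2}(U^\top\tilde w-d).$$

Represent $Ud/|d|$ as $z/|z|$, with $z$ standard Gaussian in $\mathcal L$. The constraint in (3.5) becomes $z^\top\tilde w=|z||d|$. By (T1) and Gaussian concentration, $|z||d|\le C$ except with probability $Ce^{-cn}$. For a large constant $v$, Lemma 1(iv) gives feasibility with probability $1-O(n^{-3})$.

The solution depends only on $(d,Ud)$, and it makes $U^\top\tilde w-d$ orthogonal to $d$. Condition on $(S,D,Ud)$. For $y\perp d$, the vector $Uy$ is uniform on a sphere of radius $|y|$ in a subspace of dimension $n'-1$. Therefore
$$E\big[\{\xi^\top(H^\top w-D)\}^2;\ \text{feasible}\big]\le\frac{v\,E(\xi^\top S\xi)}{N(n'-1)}\le\frac Cn .$$
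Equation (2.1) completes the proof of part 1.

*Parts 2 and 3.* Let $n_*=n$ for part 2, and $n_*=n_0+\max_un_{1u}$ for part 3. We may take $p=\lceil(1+\varepsilon)n_*\rceil$, by making any further coordinates independent noise and treating them as randomization.

Set $\mu_u=0$ for $u\ge1$ and $\mu_0=\Gamma\mathbf e_1$. Let $\rho$ be $N$ times the maximal MSE of the weights. We may assume $\rho\le s$.

In part 2, let $\mathbf X$ contain all observations minus their known means. Then $\sum_iw_iX_i=\mathbf X^\top w$, with $w$ padded by zeros.

In part 3, there is one such term for each source. Its matrix contains that source and the target, padded with independent $N(0,\Sigma)$ rows to size $n_*$. In both cases the weights in a term are a randomized function of the matrix in that term.

*Step 1: the bias vector is small.* Choose $\xi$ along the $s$ largest coordinates, in absolute value, of $E_\Sigma\delta_w$. For every admissible $\Sigma$, (2.1) gives
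$$|E_\Sigma\delta_w|^2\le\frac{p\rho}{sB^2N}\le\frac{C\rho}s,\qquad E_\Sigma|w|^2\le\frac{C\rho}n .$$

Give $\Omega=\Sigma^{-1}$ the Wishart prior $W_p(m,I/m)$, where $m=Kp$ and $K\ge4$ is a large fixed integer. By (T1), $\|\Sigma-I\|\le\eta$ except with probability $Ce^{-cn}$.

To control this exceptional event, replace the weights in each term by $w'=w1\{|w|\le n^2\}$. Let $T$ be the resulting weighted sum of covariates, and put $b(\Sigma)=E_\Sigma T-\Gamma\mathbf e_1$. For admissible $\Sigma$, the truncation changes the mean of a term by at most
$$(E_\Sigma\|\mathbf X\|^4)^{1/4}(E_\Sigma|w|^2)^{1/2}P_\Sigma(|w|>n^2)^{1/4}\le C(\rho/n)^{1/2}.$$

Each diagonal entry of $\Sigma$ is distributed as $m/\chi^2_{m-p+1}$, so $E\|\mathbf X\|^4\le n^C$ under the prior. The exceptional event therefore contributes exponentially little, and
$$E|b(\Sigma)|^2\le C\rho/s,\qquad E|w'|^2\le C\rho/n.\tag{S.6}$$

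*Step 2: a test vector.* Put $Q=(I+\mathbf X^\top\mathbf X/m)^{-1}$, so that $Q\preceq I$. By conjugacy, the law of $m\Omega$ given $\mathbf X$ is that of $\sum_{i\le m+n_*}y_iy_i^\top$, with independent $y_i\sim N(0,Q)$.

For an integer $1\le L\le n_*$, let $\hat Q_1,\dots,\hat Q_L$ be averages of $y_iy_i^\top$ over disjoint groups of size $r=\lfloor(m+n_*)/L\rfloor$. Their product is unbiased for $Q^L$; related unbiased products are used by Kong and Valiant (2018). Define
$$\phi(\Omega)=E\Big(\hat Q_L\cdots\hat Q_1\mathbf e_1\ \Big|\ \sum_iy_iy_i^\top=m\Omega\Big).$$
The conditioning statistic is sufficient for $Q$. Hence $\phi$ is a function of $\Omega$ alone, and it is the same function for every term.

For a fixed vector $y$,
$$E|\hat Q_1y|^2=|Qy|^2+\frac{(\operatorname{tr}Q)\,y^\top Qy+|Qy|^2}r\le(1+L)|y|^2 .$$
Independence and Jensen's inequality now give
$$E(\phi\mid\mathbf X)=Q^L\mathbf e_1,\qquad E|\phi|^2\le(1+L)^L.\tag{S.7}$$

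*Step 3: comparison.* The matrix $Q$ has eigenvalue one with multiplicity $p-n_*$, and its law is rotation invariant. Thus
$$E\phi^\top\mathbf e_1=E\operatorname{tr}(Q^L)/p\ge1-n_*/p\ge\varepsilon/2 .$$

By (T1), all nonzero eigenvalues $\lambda$ of $\mathbf X^\top\mathbf X$ exceed $cn$, except with probability $Ce^{-cn}$. Since $\lambda(1+\lambda/m)^{-2L}\le m(1+\lambda/m)^{-L}$, it follows that $E\|\mathbf XQ^L\|^2\le Cne^{-cL}$. By (S.6) and (S.7), each term of $T$ satisfies
$$|E\phi^\top\mathbf X^\top w'|=|Ew'^\top\mathbf XQ^L\mathbf e_1|\le C\sqrt\rho\,e^{-cL}.$$

Finally, $\Gamma E\phi^\top\mathbf e_1=E\phi^\top T-E\phi^\top b(\Sigma)$. Cauchy–Schwarz yields
$$\Gamma\varepsilon/2\le C\sqrt\rho\,\{e^{-cL}+(1+L)^{L/2}s^{-1/2}\}.$$
Take $L=\lfloor\log s/(2\log\log s)\rfloor$. Then $(1+L)^{L/2}\le s^{1/4}$, and hence $\rho\ge s^{c/\log\log s}$. ∎
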